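\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\ent}{H}
\DeclareMathOperator{\mi}{I}

\begin{document}

\title{Single-Letter and Finite-Window Capacity Regions of Multiple-Access Channels with State Memory and Asymmetric State Information at the Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-state multiple-access channels are considered in which the state process is stationary, ergodic and unaffected by the inputs, the receiver knows the state, and each encoder causally observes its own quantization of it. Como and Y\"uksel found a single-letter capacity region for independent states. Here, the state processes and quantizers for which their formula holds for every channel are characterized exactly. For Markov states, the condition is a finite linear system involving one backward step of the chain. The characterization comes from an outer bound in terms of encoders that remember $m$ past observations. Its constant is the best possible for each state process and pair of quantizers. For Markov states with positive transition probabilities, such encoders lose at most a fraction $(1-\delta)^{m+1}$ of their gap to perfect state information, where $\delta$ is the Doeblin coefficient of the time-reversed chain. This fraction is attained for every $m$ and $\delta\in(0,1)$. Exponential convergence is also proved for birth--death fading with positive holding probabilities and threshold quantizers.
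\end{abstract}

\section{Introduction and Literature Review}

The quality of a wireless link changes over time, and its successive values are usually correlated. A receiver can often track these changes accurately, while each transmitter obtains only a coarse description of them. When the descriptions differ, the channel state information (CSI) is called \emph{asymmetric}. An encoder then has two reasons to remember old observations: they may help it to estimate the state, and they may help it to coordinate with the other encoder.

Como and Y\"uksel \cite[Theorem 4]{CY} determined the capacity region of a finite-state multiple-access channel (MAC) with asymmetric quantized CSI at the encoders and complete CSI at the receiver, for independent and identically distributed (i.i.d.) states. In that case old observations can be discarded. They explained why their converse breaks down for Markov states with positive transition probabilities, and asked whether finite memory is adequate when the chain mixes fast.

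This paper extends their theorem to states with memory. For stationary ergodic states, we bound the capacity region by a convex combination of two finite-letter regions: that of encoders with a finite window, and that of encoders with perfect CSI. We find the best weight that is valid for all channels (Theorem \ref{thm:main}). For Markov states, we give a finite test which is necessary and sufficient for the formula of \cite{CY}, or its analogue with any given window, to be exact for all channels (Theorem \ref{thm:exact}). Finally, under the positivity assumption of \cite{CY}, we answer their question with a sharp exponential bound, and we prove exponential bounds for some fading models with forbidden transitions (Theorem \ref{thm:rate}). An example shows that the mixing time alone does not control the window that is needed.

We briefly recall the related literature. Coding with causal CSI goes back to Shannon \cite{Shannon}. Reference \cite{YT} treats a single transmitter with quantized observations of a Markov state, by means of the conditional law of the state. Reference \cite{Jafar} treats MACs whose encoders have independent CSI. For i.i.d.\ states, \cite{Sen} extends \cite{CY} to non-causal CSI and finds the sum capacity under noisy CSI. For Markov states seen exactly but with delays, the capacity region is found in \cite{Basher}. Reference \cite{LNW} shows that causal and non-causal CSI are equivalent for ergodic states when all terminals see the whole state. For a single decision maker, finite-window bounds follow from filter stability \cite{KY}. Example 2 below shows that, with two encoders, the individual filters do not determine the value of memory.

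The closest work, besides \cite{CY}, is that of Das and Narayan \cite{DN}, where the capacity region is obtained as a limit of finite-window regions. That limit is not a contribution of this paper, although we reprove it for completeness. To our knowledge, neither a criterion for its being reached at a finite window nor its rate of convergence was known for asymmetric quantized CSI.

Several of our tools come from elsewhere. Comparing information structures through simulation is due to Blackwell \cite{Blackwell} and, for teams, to Lehrer, Rosenberg and Shmaya \cite{LRS}. Our weight adapts the local content of Elitzur, Popescu and Rohrlich \cite{EPR}, and Lemma \ref{lem:dual} adapts the corresponding linear programming duality (see \cite{ABM}). Lemma \ref{lem:game} is a variant of the embedding of games into MACs in \cite{Leditzky}. Nonlocal correlations also appear in \cite{YJ}, as an external resource for MACs with i.i.d.\ states.

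Section \ref{sec:results} gives the model and the theorems. Section \ref{sec:ach} deals with achievability, and Section \ref{sec:conv} with the converse and its optimality. Section \ref{sec:markov} proves the results for Markov states. Section \ref{sec:end} contains examples, an extension to non-causal CSI, and closing comments.

\section{Capacity of the Finite-State MAC with State Memory and Asymmetric Partial CSI}\label{sec:results}

We write $v_{[j,k]}=(v_j,\ldots,v_k)$, and $\mc P(\mc A)$ for the set of probability distributions on a finite set $\mc A$. Logarithms are binary, and $\ent(\eps)$ is the binary entropy of $\eps$. Linear combinations of rate regions are Minkowski combinations.

The state process $\{S_t:t\in\mathbb Z\}$ is stationary and ergodic. It takes values in a finite set $\mc S$, and $p(s):=\P(S_0=s)>0$ for all $s$. Encoder $i\in\{a,b\}$ observes $V_t^{(i)}=q_i(S_t)$, where $q_i:\mc S\to\mc V_i$ is a quantizer with finite range. We put $V_t=(V_t^{(a)},V_t^{(b)})$. The messages $W_a,W_b$ are uniform on finite sets $\mc W_a,\mc W_b$. The two messages and the state process are mutually independent.

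A \emph{channel} consists of finite alphabets $\mc X_a,\mc X_b,\mc Y$ and a kernel $P(y|s,x)$, where $x=(x_a,x_b)$. Given the messages and the states, the outputs are independent, and $Y_t$ has law $P(\,\cdot\,|S_t,X_t)$. The words ``for every channel'' mean that the state process and the quantizers are fixed, while the alphabets and the kernel vary.

\begin{definition}
An $(R,n,\eps)$-code has message sets with $|\mc W_i|\ge2^{nR_i}$, inputs $X_t^{(i)}=\phi_t^{(i)}(W_i,V^{(i)}_{[1,t]})$ for $1\le t\le n$, and a decoder that recovers $W=(W_a,W_b)$ from $(S_{[1,n]},Y_{[1,n]})$ with error probability at most $\eps$. The capacity region $\mc C$ is the closure of the set of $R\in\R_+^2$ that admit such a code, of some length, for every $\eps>0$.
\end{definition}

Let $Z_i^m:=V^{(i)}_{[-m,0]}$ collect the current observation and the $m$ previous ones, and let $Z^m:=(Z_a^m,Z_b^m)$.

\begin{definition}
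A team policy with window $m\ge0$ is a pair $\pi$ of maps $\pi_i:\mc V_i^{m+1}\to\mc P(\mc X_i)$. Given $(S_0,Z^m)$, let $X_a,X_b$ be independent with laws $\pi_a(Z_a^m),\pi_b(Z_b^m)$, and draw $Y$ from $P(\,\cdot\,|S_0,X)$. The region $\mc R(\pi)$ consists of the $R\in\R_+^2$ with
\begin{equation}\label{eq:pentagon}
\begin{aligned}
R_a&\le I_a:=\mi(X_a;Y|X_b,S_0,Z^m),\\
R_b&\le I_b:=\mi(X_b;Y|X_a,S_0,Z^m),\\
R_a+R_b&\le I_{ab}:=\mi(X;Y|S_0,Z^m).
\end{aligned}
\end{equation}
The closed convex hull of the union of these regions is denoted by $\mc C_m$. The region $\mc C_0$ computed with both quantizers replaced by the identity is denoted by $\mc C_*$.
\end{definition}

Both $\mc C_0$ and $\mc C_*$ are single-letter regions, which depend on the state process only through $p$. The theorem of \cite{CY} states that $\mc C=\mc C_0$ for i.i.d.\ states.

The next definition measures how well the encoders can imitate other information, using only their windows and shared randomness.

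\begin{definition}\label{def:local}
An information structure is a pair $U=(U_a,U_b)$ of finite-valued random variables, jointly distributed with $S_0$. Let $\mc L_m(U)$ be the convex hull of the laws of
\[
\big(S_0,f_a(Z_a^m),f_b(Z_b^m)\big),
\]
where $f_i$ ranges over the maps from $\mc V_i^{m+1}$ to the alphabet of $U_i$. The local content of $U$ is
\[
\ell_m(U):=\max\{\lambda\in[0,1]:\ P_{S_0,U}\ge\lambda L\text{ entrywise, for some }L\in\mc L_m(U)\}.
\]
The local content of the past is $\lambda_m:=\inf_{n\ge0}\ell_m(Z^n)$.
\end{definition}

Each $\ell_m(U)$ is the value of a finite linear program, and none of these numbers depends on the channel. Our general result is the following.

\begin{theorem}\label{thm:main}
Let the state process be stationary and ergodic, and let $m\ge0$. For every channel,
\begin{equation}\label{eq:main}
\mc C_m\ \subseteq\ \mc C\ \subseteq\ \lambda_m\mc C_m+(1-\lambda_m)\mc C_*.
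\end{equation}
If $\lambda_m$ is replaced by any $\lambda\in(\lambda_m,1]$, the second inclusion fails for some channel with binary output. In particular, $\mc C=\mc C_m$ for every channel if and only if $\lambda_m=1$.
\end{theorem}

For i.i.d.\ states, the past is independent of $S_0$ and can be replaced by shared randomness. Thus $\lambda_0=1$, and \eqref{eq:main} becomes the theorem of \cite{CY}. In general, \eqref{eq:main} shows that any point of $\mc C$ can be moved into $\mc C_m$ by lowering its two rates by a total of at most $(1-\lambda_m)\log|\mc Y|$.

The definition of $\lambda_m$ involves arbitrarily long histories. For Markov states, one step decides whether $\lambda_m=1$.

\begin{theorem}\label{thm:exact}
Let the state process be a stationary irreducible Markov chain. Then $\mc C=\mc C_m$ for every channel if and only if $\ell_m(Z^{m+1})=1$. In particular, the single-letter formula $\mc C=\mc C_0$ holds for every channel if and only if there are jointly distributed random maps $F_i:\mc V_i\to\mc V_i$, $i\in\{a,b\}$, such that, for all $s,v_a,v_b$,
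\begin{equation}\label{eq:backward}
\P\big(V_{-1}=(v_a,v_b)\,\big|\,S_0=s\big)=\P\big(F_a(q_a(s))=v_a,\ F_b(q_b(s))=v_b\big).
\end{equation}
\end{theorem}

Condition \eqref{eq:backward} is linear in the law of $(F_a,F_b)$. It says that the previous observations are Bell local when the current observations are regarded as inputs.

To state the rates of convergence, write $T(s'|s)$ for the transition probabilities, and let
\begin{equation}\label{eq:delta}
\delta:=\sum_{s\in\mc S}\min_{s'\in\mc S}\P(S_{-1}=s|S_0=s')=\sum_{s\in\mc S}p(s)\min_{s'\in\mc S}\frac{T(s'|s)}{p(s')}.
\end{equation}
This is the Doeblin coefficient of the time-reversed chain. It equals $1$ for i.i.d.\ states. It is positive as soon as one state can be followed by every state, and hence under the assumption $T>0$ of \cite[Section V]{CY}. For $k\ge1$, we also define
\[
G^k:=\big((S_{-k},Z_a^{k-1}),\,(S_{-k},Z_b^{k-1})\big),\qquad\kappa_k:=\ell_{k-1}(G^k).
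\]
In the structure $G^k$, both encoders are told the state that precedes their windows.

\begin{theorem}\label{thm:rate}
Let the state process be a stationary irreducible Markov chain.
\begin{enumerate}
\item[(i)] For all quantizers and all $m\ge0$,
\begin{equation}\label{eq:rate}
1-\lambda_m\le(1-\delta)^{m+1}.
\end{equation}
For each $m\ge0$ and $\delta\in(0,1)$, equality holds for some chain with $T>0$ and some quantizers.
\item[(ii)] For all $k\ge1$ and $m\ge k-1$, we have $1-\lambda_m\le(1-\kappa_k)^{\lfloor(m+1)/k\rfloor}$.
\item[(iii)] Some $\kappa_k$ is positive in each of the following two cases.

(a) The state space is $\{0,\ldots,N\}^d$ with $N\ge1$; we have $T(s'|s)>0$ whenever $\|s'-s\|_\infty\le1$; and each quantizer applies a nondecreasing function to each coordinate.

(b) The state is $S_t=(B_t,V_t^{(a)},V_t^{(b)})$, where $B$ is an irreducible aperiodic chain and the pairs $V_t$ are obtained from the $B_t$ through a memoryless kernel with positive entries.
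\end{enumerate}
\end{theorem}

By (i), when $\delta>0$, a window with $m+1\ge\delta^{-1}\ln(\eps^{-1}\log|\mc Y|)$ loses at most $\eps$ bits, whatever the number of states and the quantizers. Case (a) contains the birth--death fading model of \cite{WM} with positive holding probabilities, where the encoders may use different thresholds. Case (b) describes noisy CSI that is also known to the receiver.

\section{Achievability of the Finite-Window Regions}\label{sec:ach}

The direct part is known \cite{DN}. We include the random coding argument.

\begin{lemma}\label{lem:ach}
For all $m\ge0$, we have $\mc C_m\subseteq\mc C$.
\end{lemma}

\begin{IEEEproof}
Fix a policy $\pi$ with window $m$, a point $R\in\mc R(\pi)$, and $\theta\in(0,1)$. Take $|\mc W_i|=\lceil2^{n\theta R_i}\rceil$. Call a nonempty set $K\subseteq\{a,b\}$ active if $R_i>0$ for all $i\in K$. With $I_K$ as in \eqref{eq:pentagon}, choose $\gamma>0$ so that $\theta\sum_{i\in K}R_i<I_K-\gamma$ for all active $K$.

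Draw symbols $c_i(w_i,t,z)$ with law $\pi_i(z)$, independently over $i$, $w_i$, $t$ and $z\in\mc V_i^{m+1}$. At time $t>m$, encoder $i$ sends $c_i(W_i,t,V^{(i)}_{[t-m,t]})$. The first $m$ channel uses are ignored. The decoder knows the states, so it can compute the inputs $x_t(w)$ of every message pair $w$. It looks for a unique $w$ such that, for all active $K$,
\[
\imath_K(w):=\sum_{t=m+1}^n\log\frac{P(Y_t|S_t,x_t(w))}{\bar P_{K,t}(Y_t|w)}>n(I_K-\gamma).
\]
Here $\bar P_{K,t}$ is the numerator with the inputs $i\in K$ averaged out under $\pi_i(V^{(i)}_{[t-m,t]})$.

For the transmitted pair, the summands are conditionally independent given the states, and their variances are uniformly bounded. The conditional mean of the $t$-th summand is a fixed function of $S_{[t-m,t]}$ with expectation $I_K$. By Chebyshev's inequality and the ergodic theorem, this pair passes the tests with probability tending to one.

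If $w$ differs from the transmitted pair exactly in the coordinates in $K$, then $K$ is active and $\E\,2^{\imath_K(w)}\le1$. Hence $w$ passes with probability at most $2^{-n(I_K-\gamma)}$. By the union bound, the average error probability tends to zero. Good codes of rate $\theta R$ therefore exist for all large $n$. By stationarity they can be concatenated, and time sharing and $\theta\uparrow1$ complete the proof.
\end{IEEEproof}

\section{Converse to the Coding Theorem and Its Optimality}\label{sec:conv}

We first express weighted sum rates as values of team problems (Lemma \ref{lem:support}). We then compare team values through the local content (Lemma \ref{lem:dual}), and show that every finite team problem arises from a channel (Lemma \ref{lem:game}).

A \emph{payoff} is a bounded function $u:\mc S\times\mc A_a\times\mc A_b\to\R$, where the action sets $\mc A_i$ are arbitrary nonempty sets. Its value under an information structure $U$ is
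\[
J(u;U):=\sup_{g_a,g_b}\E\,u\big(S_0,g_a(U_a),g_b(U_b)\big).
\]
We abbreviate
\[
J_m(u):=J(u;Z^m),\qquad J_\infty(u):=\sup_mJ_m(u),\qquad J_*(u):=J\big(u;(S_0,S_0)\big)=\sum_sp(s)\sup u(s,\cdot,\cdot).
\]
Clearly $J_0\le J_1\le\cdots\le J_\infty\le J_*$.

For $\mu\in\R_+^2$ and a region $\mc D$, let $h_\mu(\mc D):=\sup_{R\in\mc D}\mu\cdot R$. If $\mu_a\ge\mu_b$, define a payoff with action sets $\mc P(\mc X_i)$ by
\[
u_\mu(s,\rho_a,\rho_b):=\mu_b\mi(X;Y)+(\mu_a-\mu_b)\mi(X_a;Y|X_b),
\]
where $(X,Y)$ has law $\rho_a(x_a)\rho_b(x_b)P(y|s,x)$. If $\mu_a<\mu_b$, exchange $a$ and $b$ in this definition.

The next lemma is the limit formula of \cite{DN} in terms of support functions. Its proof uses the argument of \cite[Lemmas 5 and 6]{CY}.

\begin{lemma}\label{lem:support}
For all $\mu\in\R_+^2$,
\[
h_\mu(\mc C_m)=J_m(u_\mu),\qquad h_\mu(\mc C_*)=J_*(u_\mu),\qquad h_\mu(\mc C)=J_\infty(u_\mu).
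\]
\end{lemma}

\begin{IEEEproof}
By symmetry, assume $\mu_a\ge\mu_b$. The inputs in \eqref{eq:pentagon} are conditionally independent, so $I_a\le I_{ab}\le I_a+I_b$. The point $(I_a,I_{ab}-I_a)$ thus belongs to $\mc R(\pi)$, and it maximizes
\[
\mu\cdot R=\mu_b(R_a+R_b)+(\mu_a-\mu_b)R_a
\]
over that region. The maximum equals $\E\,u_\mu(S_0,\pi_a(Z_a^m),\pi_b(Z_b^m))$. This proves the first two identities. Lemma \ref{lem:ach} then gives $h_\mu(\mc C)\ge J_\infty(u_\mu)$.

For the opposite inequality, take an $(R,n,\eps)$-code with $\eps<1/2$. Fano's inequality and the conditional independence of the outputs give
\begin{align*}
(1-\eps)n(R_a+R_b)-\ent(\eps)&\le\mi(W;Y_{[1,n]}|S_{[1,n]})\le\sum_{t=1}^n\mi(X_t;Y_t|S_{[1,n]}),\\
(1-\eps)nR_a-\ent(\eps)&\le\mi(W_a;Y_{[1,n]}|W_b,S_{[1,n]})\le\sum_{t=1}^n\mi(X_t^{(a)};Y_t|X_t^{(b)},S_{[1,n]}).
\end{align*}
Given the states, the two inputs at time $t$ are functions of independent messages. They are therefore independent, and the conditional law of $X_t^{(i)}$ depends only on $V^{(i)}_{[1,t]}$. Add the two bounds with weights $\mu_b$ and $\mu_a-\mu_b$. By stationarity, the $t$-th term on the right is at most $J_{t-1}(u_\mu)$. Hence
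\[
(1-\eps)\,\mu\cdot R\le J_\infty(u_\mu)+\mu_a\ent(\eps),
\]
and it remains to let $\eps\to0$.
\end{IEEEproof}

\begin{lemma}\label{lem:dual}
Let $U$ be an information structure and $\lambda\in[0,1]$. If $\lambda\le\ell_m(U)$, every payoff satisfies
\begin{equation}\label{eq:dual}
J(u;U)\le\lambda J_m(u)+(1-\lambda)J_*(u).
\end{equation}
If $\lambda>\ell_m(U)$, then \eqref{eq:dual} fails for some payoff with finite action sets and values in $[0,1]$.
\end{lemma}

\begin{IEEEproof}
Let $\mc N$ be the set of all laws on the alphabet of $(S_0,U)$ whose first marginal is $p$, and let
\[
\mc K:=\lambda\mc L_m(U)+(1-\lambda)\mc N.
\]
The law $P_{S_0,U}$ and all members of $\mc L_m(U)$ have first marginal $p$. It follows that $\lambda\le\ell_m(U)$ if and only if $P_{S_0,U}\in\mc K$.

Suppose that $P_{S_0,U}\in\mc K$, and fix strategies $g_a,g_b$. Under a member of $\mc L_m(U)$, their expected payoff is an average of the expected payoffs of pairs $(g_a\circ f_a,g_b\circ f_b)$ with window $m$. It is thus at most $J_m(u)$. Under a member of $\mc N$, it is at most $J_*(u)$. This proves \eqref{eq:dual}.

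Suppose instead that $P_{S_0,U}\notin\mc K$. Since $\mc K$ is compact and convex, there is a function $u$ on the alphabet of $(S_0,U)$ such that
\[
\E\,u(S_0,U_a,U_b)>\max_{Q\in\mc K}\E_Qu.
\]
After an increasing affine change, $u$ takes values in $[0,1]$. Regard it as a payoff whose action sets are the alphabets of $U_a$ and $U_b$. The right side is then $\lambda J_m(u)+(1-\lambda)J_*(u)$. The left side is the payoff of the identity strategies, so it is at most $J(u;U)$.
\end{IEEEproof}

\begin{lemma}\label{lem:game}
Let $u$ be a payoff with finite action sets and values in $[0,1]$. There is a channel with binary output for which $J(u_{(1,1)};U)=J(u;U)$ for every information structure $U$.
\end{lemma}

\begin{IEEEproof}
Take $\mc X_a=\mc A_a\times\{0,1\}$ and $\mc X_b=\mc A_b$. In state $s$ and on inputs $(\alpha_a,\xi)$ and $\alpha_b$, the channel outputs the bit $\xi$, flipped with a probability whose binary entropy is $1-u(s,\alpha_a,\alpha_b)$. Then
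\[
u_{(1,1)}(s,\rho_a,\rho_b)=\ent(Y)-1+\E_{\rho_a\otimes\rho_b}u(s,\alpha_a,\alpha_b)\le\E_{\rho_a\otimes\rho_b}u(s,\alpha_a,\alpha_b).
\]
A pair of randomized strategies is a mixture of deterministic pairs, so $J(u_{(1,1)};U)\le J(u;U)$. If the actions are deterministic and $\xi$ is uniform, then $\ent(Y)=1$. This gives the opposite inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The first inclusion is Lemma \ref{lem:ach}. Let $\mc D_\lambda:=\lambda\mc C_m+(1-\lambda)\mc C_*$. This set is compact, convex, and closed under decreasing coordinates within $\R_+^2$. It therefore contains every $R\in\R_+^2$ such that $\mu\cdot R\le h_\mu(\mc D_\lambda)$ for all $\mu\in\R_+^2$. Apply Lemma \ref{lem:dual} with $U=Z^n$ and $\lambda=\lambda_m$, and take the supremum over $n$. By Lemma \ref{lem:support},
\[
h_\mu(\mc C)=J_\infty(u_\mu)\le\lambda_mJ_m(u_\mu)+(1-\lambda_m)J_*(u_\mu)=h_\mu(\mc D_{\lambda_m}).
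\]
This proves the second inclusion.

If $\lambda>\lambda_m$, then $\lambda>\ell_m(Z^n)$ for some $n$. Lemma \ref{lem:dual} provides a finite payoff with values in $[0,1]$ and $J_n(u)>\lambda J_m(u)+(1-\lambda)J_*(u)$. For the channel of Lemma \ref{lem:game}, this gives $h_{(1,1)}(\mc C)>h_{(1,1)}(\mc D_\lambda)$. The last assertion of the theorem follows from \eqref{eq:main} and the case $\lambda=1$.
\end{IEEEproof}

\section{Markov States}\label{sec:markov}

In this section the state process is a stationary irreducible Markov chain. We absorb the most recent observations into the actions, in the manner of Shannon strategies \cite{Shannon} and of the prescriptions of \cite{NMT}. For a payoff $u$ and $k\ge1$, let $\Phi_ku$ be the payoff whose actions are the maps $g_i:\mc V_i^k\to\mc A_i$, with
\[
(\Phi_ku)(s,g_a,g_b):=\E\big[u\big(S_0,g_a(Z_a^{k-1}),g_b(Z_b^{k-1})\big)\,\big|\,S_{-k}=s\big].
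\]

\begin{lemma}\label{lem:lift}
For every payoff $u$, and all $n\ge0$ and $k\ge1$,
\[
J_{n+k}(u)=J_n(\Phi_ku),\qquad J(u;G^k)=J_*(\Phi_ku).
\]
\end{lemma}

\begin{IEEEproof}
A function of $V^{(i)}_{[-n-k,0]}$ is the same as a rule $\psi_i$ that assigns a function of $Z_i^{k-1}$ to each value of $V^{(i)}_{[-n-k,-k]}$. Condition on $S_{[-n-k,-k]}$. By the Markov property, the expected payoff of a pair of such rules is
\[
\E\,(\Phi_ku)\big(S_{-k},\psi_a(V^{(a)}_{[-n-k,-k]}),\psi_b(V^{(b)}_{[-n-k,-k]})\big).
\]
Taking the supremum and shifting time by $k$ proves the first identity. The second follows in the same way, with both rules depending on $S_{-k}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:exact}]
If $\mc C=\mc C_m$ for every channel, then $\lambda_m=1$ by Theorem \ref{thm:main}, and so $\ell_m(Z^{m+1})=1$. Conversely, assume $\ell_m(Z^{m+1})=1$. By Lemma \ref{lem:dual}, $J_{m+1}$ and $J_m$ agree on all payoffs. For $n>m$, Lemma \ref{lem:lift} then gives
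\[
J_{n+1}(u)=J_{m+1}(\Phi_{n-m}u)=J_m(\Phi_{n-m}u)=J_n(u).
\]
Thus $J_\infty=J_m$ on all payoffs. Lemma \ref{lem:dual} yields $\lambda_m=1$, and Theorem \ref{thm:main} applies.

It remains to identify the case $m=0$. The equality $\ell_0(Z^1)=1$ says that the law of $(S_0,Z^1)$ is produced by applying a random pair of maps, independent of $S_0$, to $V_0^{(a)}$ and $V_0^{(b)}$. Keeping only the time $-1$ coordinate of each map gives \eqref{eq:backward}. Conversely, if \eqref{eq:backward} holds, the maps $v\mapsto(F_i(v),v)$ produce that law.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:rate}]
We start with (ii). Let $r=\lfloor(m+1)/k\rfloor$. Fix a payoff $u$, and set $u^0=u$ and $u^{j+1}=\Phi_ku^j$. For $0\le j<r$, Lemmas \ref{lem:lift} and \ref{lem:dual} give
\begin{align*}
J_*(u^{j+1})=J(u^j;G^k)&\le\kappa_kJ_{k-1}(u^j)+(1-\kappa_k)J_*(u^j)\\
&=\kappa_kJ_{(j+1)k-1}(u)+(1-\kappa_k)J_*(u^j)\\
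&\le\kappa_kJ_m(u)+(1-\kappa_k)J_*(u^j),
\end{align*}
where the last step uses $(j+1)k-1\le m$. Subtracting $J_m(u)$ and iterating, we obtain
\[
J_*(u^r)-J_m(u)\le(1-\kappa_k)^r\big(J_*(u)-J_m(u)\big).
\]
Moreover, $J_{n+rk}(u)=J_n(u^r)\le J_*(u^r)$ for all $n$. Hence
\[
J_\infty(u)\le\big(1-(1-\kappa_k)^r\big)J_m(u)+(1-\kappa_k)^rJ_*(u).
\]
Since $u$ is arbitrary, Lemma \ref{lem:dual} gives $\ell_m(Z^n)\ge1-(1-\kappa_k)^r$ for all $n$. This proves (ii).

For (i), let $\delta_s:=\min_{s'}\P(S_{-1}=s|S_0=s')$, so that $\P(S_{-1}=s,S_0=s')\ge\delta_sp(s')$. Let $L_s\in\mc L_0(G^1)$ be the law produced by the maps $f_i(v)=(s,v)$. Then $P_{S_0,G^1}\ge\sum_s\delta_sL_s$, whence $\kappa_1\ge\sum_s\delta_s=\delta$. Now \eqref{eq:rate} follows from (ii) with $k=1$.

To see that equality can hold, fix $m$ and $\delta\in(0,1)$. Let the state be a register of bits $s=(s(0),\ldots,s(m+1))$. At each time, with probability $\delta$, the whole register is redrawn uniformly. Otherwise, the bit in position $0$ is dropped, the other bits move down one position, and a fresh fair bit enters position $m+1$. Then $T>0$ and $p$ is uniform. For every $s$, some $s'$ cannot be reached by a shift, so the coefficient \eqref{eq:delta} equals $\delta$. Let $q_a(s)=s(m+1)$, let $q_b$ be constant, and let $u$ be the indicator that the action of encoder $a$ equals $s(0)$. Clearly $J_*(u)=1$.

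A bit needs $m+1$ shifts to move from position $m+1$ to position $0$. Given the redrawing times, $S_0(0)$ is therefore a fair bit independent of the bits observed at times $-m,\ldots,0$. Thus $J_m(u)=1/2$. On the other hand, the guess $V^{(a)}_{-m-1}$ is correct if there is no redrawing at times $-m,\ldots,0$, and is correct with probability $1/2$ otherwise. By Lemma \ref{lem:dual},
\[
\tfrac12+\tfrac12(1-\delta)^{m+1}\le J_{m+1}(u)\le\tfrac12\lambda_m+(1-\lambda_m).
\]
This is the reverse of \eqref{eq:rate}.

For (iii), suppose that there are $k\ge1$, a state $s^\circ$ and, for every $s$, a path of positive probability
\[
s^\circ=\sigma_0(s),\ \sigma_1(s),\ \ldots,\ \sigma_k(s)=s,
\]
such that each $q_i(\sigma_j(s))$ depends on $s$ only through $q_i(s)$. Encoder $i$ can then compute
\[
\big(s^\circ,q_i(\sigma_1(S_0)),\ldots,q_i(\sigma_k(S_0))\big)
\]
from $V_0^{(i)}$. Because the paths have positive probability, the resulting law in $\mc L_{k-1}(G^k)$ is supported inside the support of $P_{S_0,G^k}$. The alphabets are finite, so $\kappa_k>0$.

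In case (a), take $k=N$ and let $\sigma_j(s)$ be the coordinatewise minimum of $s$ and $j$. Consecutive points of this path differ by at most one in each coordinate. The condition on the quantizers holds because $\varphi(\min(x,j))=\min(\varphi(x),\varphi(j))$ for every nondecreasing $\varphi$.

In case (b), fix $s^\circ=(\beta^\circ,v^\circ)$, and choose $k$ so that $B$ can go from $\beta^\circ$ to every state in exactly $k$ steps. For $s=(\beta,v)$, follow such a path to $\beta$. Attach the observation $v^\circ$ to every point except the last, and $v$ to the last. This path has positive probability because the observation kernel is positive, and it meets the condition on the quantizers.
\end{IEEEproof}

\textbf{Remark 1:} The converse in \cite{CY} conditions on the entire past, which for Markov states changes the law of the current state. The proof above conditions only on the states before the window, and shows that the advantage gained from them contracts as the window grows. The iteration is possible because \eqref{eq:dual} holds for all payoffs, including the payoffs $u^j$, whose action sets grow with $j$. \hfill$\diamond$

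\section{Examples, an Extension, and Concluding Remarks}\label{sec:end}

The first example shows that the formula of \cite{CY} can remain exact under arbitrarily slow mixing.

\textbf{Example 1:} Let $T(s'|s)=\delta p(s')+(1-\delta)\mathbf 1\{s'=s\}$, with $0<\delta\le1$. This is block fading with geometric block lengths, where the block boundaries are not announced to the encoders. The chain is reversible. With probability $1-\delta$, let both maps $F_i$ be the identity. Otherwise, draw one state $\tilde s$ from $p$ and let $F_i$ be the constant $q_i(\tilde s)$. Then \eqref{eq:backward} holds, so $\mc C=\mc C_0$ for all quantizers and all channels. \hfill$\diamond$

The second example shows that memory can raise capacity even when it does not help either encoder to estimate the state.

\textbf{Example 2:} Let $\mc S=\{0,1\}^2$ and $q_i(s)=s_i$. For $0\le\tau<1$, consider the stationary chain with backward transition probabilities
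\[
\P(S_{-1}=v|S_0=s)=\tfrac14\big(1+\tau(-1)^{v_a+v_b+s_as_b}\big).
\]
This kernel is a noisy Popescu--Rohrlich box \cite{PR}. Given $S_{[-j,0]}$, the observation $V^{(i)}_{-j-1}$ is a fair bit. Hence each encoder's past is independent of $S_0$, for every $\tau$. Nevertheless, $\mc C=\mc C_0$ for every channel if and only if $\tau\le1/2$.

Indeed, any pair of maps satisfies $F_a(s_a)\oplus F_b(s_b)=s_as_b$ for at most three of the four states. So \eqref{eq:backward} forces $(1+\tau)/2\le3/4$, which is the inequality of \cite{CHSH}. Conversely, exactly eight of the sixteen pairs succeed at three states. Each state is missed by two of them, and the set of these pairs is invariant under complementing both outputs. A uniform choice among the eight pairs therefore realizes $\tau=1/2$. A uniform choice among all sixteen realizes $\tau=0$, and mixtures realize the values in between. \hfill$\diamond$

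The third example, in the spirit of Kaijser's example of a filter that does not forget \cite{Kaijser}, separates the window length from the mixing time.

\textbf{Example 3:} Fix $0\le\delta<1$ and $0<\eta<1$. Take three independent i.i.d.\ sequences: fair signs $D_t$, signs $N_t$ with mean $1-\delta$, and bits $O_t$ with mean $\eta$. Let $S_t=(\Theta_t,D_t,O_t)$ be the stationary chain in which the sign $\Theta_t$ obeys $\Theta_t=D_tN_t\Theta_{t-1}$. Its coefficient \eqref{eq:delta} equals $\delta$. The sign $\Theta_t$ is fair given $S_{t-1}$, and $S_{t+1}$ depends on $S_t$ only through $\Theta_t$. Hence this eight-state chain reaches its stationary law exactly in two steps.

Let $V_t^{(a)}=(D_t,O_t\Theta_t)$, let $q_b$ be constant, and let $u$ be the indicator that encoder $a$ guesses $\Theta_0$. If $-j$ is the last time in the window with $O_{-j}=1$, then $|\E[\Theta_0|Z_a^m]|=(1-\delta)^j$. If there is no such time, this conditional mean is zero. With $\zeta=(1-\eta)(1-\delta)$, it follows that $J_m(u)=\frac12+\frac\eta2\sum_{j=0}^m\zeta^j$. For the channel of Lemma \ref{lem:game},
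\[
h_{(1,1)}(\mc C)-h_{(1,1)}(\mc C_m)=\frac{\eta\,\zeta^{m+1}}{2(1-\zeta)}.
\]
For $\delta>0$, this is a fixed chain with $T>0$ for which no finite window is exact, and its rate $\zeta$ approaches $1-\delta$ as $\eta\to0$. For $\delta=0$, the loss is $(1-\eta)^{m+1}/2$, which tends to half a bit as $\eta\to0$ for every fixed $m$. Thus no bound on the necessary window can depend only on the accuracy, the alphabet sizes and the mixing time. \hfill$\diamond$

The exactness criterion extends to non-causal CSI, where $X_t^{(i)}$ may depend on $W_i$ and on all of $V^{(i)}_{[1,n]}$. Denote the corresponding capacity region by $\mc C^{\rm nc}$. For i.i.d.\ states, $\mc C^{\rm nc}=\mc C_0$ was proved in \cite{Sen}.

\begin{corollary}
For a stationary irreducible Markov chain, $\mc C^{\rm nc}=\mc C_0$ for every channel if and only if both $V_{-1}$ and $V_1$ have a representation of the form \eqref{eq:backward}, each with its own random maps.
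\end{corollary}

\begin{IEEEproof}
Let $\tilde Z^n=(V^{(a)}_{[-n,n]},V^{(b)}_{[-n,n]})$. The proof of Lemma \ref{lem:ach} applies to two-sided windows once both ends of the block are ignored. In the converse part of Lemma \ref{lem:support}, the conditional law of $X_t^{(i)}$ now depends on $V^{(i)}_{[1,n]}$, so each term is at most $J(u_\mu;\tilde Z^n)$. Therefore $h_\mu(\mc C^{\rm nc})=\sup_nJ(u_\mu;\tilde Z^n)$.

If one representation fails, then $\ell_0(\tilde Z^1)<1$, and Lemmas \ref{lem:dual} and \ref{lem:game} give a channel with $\mc C^{\rm nc}\ne\mc C_0$.

Suppose that both hold. By the Markov property and \eqref{eq:backward}, the law of $V_{-j-1}$ given $S_{[-j,0]}$ is obtained by applying an independent copy of $(F_a,F_b)$ to $V_{-j}$. Iterating independent copies thus generates the past observations from $V_0$, with the correct law given $S_0$. The future observations are generated in the same way from the other representation. Past and future are conditionally independent given $S_0$, so $\ell_0(\tilde Z^n)=1$ for all $n$. Lemma \ref{lem:dual} now gives $\mc C^{\rm nc}\subseteq\mc C_0$, and Lemma \ref{lem:ach} gives equality.
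\end{IEEEproof}

Two limitations remain. First, the criteria concern all channels at once, and a particular channel may have $\mc C=\mc C_0$ although \eqref{eq:backward} fails. Second, Theorem \ref{thm:rate} gives no rate when all the $\kappa_k$ vanish. In particular, we do not know whether the rate loss of window $m$ decays exponentially when the forward chain, rather than the reversed one, has a positive one-step Doeblin coefficient.

\end{document}
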